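\documentclass[a4paper,10pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{{\mathcal R}}
\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mB}{{\mathcal B}}
\newcommand{\mE}{{\mathcal E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\PF}{\Lambda^{PF}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dir}{\rightsquigarrow}

\begin{document}

\title{Insensitive, maximum stable allocations must waste order $1/\log^2 n$ to escape proportional fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study insensitive, maximum stable allocation policies in networks with finitely many linear capacity constraints. Suppose that, with $n$ documents in transfer, each active route crosses a link whose spare capacity is $o(1/\log^2 n)$. We prove that the rate of each route holding a positive fraction of the documents then converges to its proportionally fair value. This order is sharp whenever the routes compete for capacity. For any $\delta>0$, we construct a policy that has no limit and wastes at most $(\delta+o(1))/\log^2 n$ in every direction in which all routes are congested. When spare capacity is weighted by the proportionally fair link prices, we find the exact constant for an open, dense set of directions: a waste of $\theta^2/(2\log^2 n)$ permits precisely the limit points in a Fisher--Rao ball of radius $\theta$.
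\end{abstract}

\section{Introduction}

Suppose that a network shares its links between documents, and that the rate given to each route is a function of the numbers $n=(n_r:r\in\mR)$ of documents on the routes. Suppose that this policy is \textit{insensitive}, so that the stationary law of $n$ depends on document sizes only through their means. Suppose also that it is \textit{maximum stable}, so that it can carry every load strictly within the capacity of the links. How does the policy behave when the total number of documents $|n|$ is large?

\citet{Wa11} showed that if the rates converge as $n$ grows in fixed proportions, then their limit is \textit{proportionally fair}. He also showed that they need not converge. His example slows every route by a constant factor whenever $|n|$ is a power of two, so it avoids a limit by leaving a fixed part of the capacity unused. Is this the only way? If a policy uses nearly all of the capacity, must it converge?

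We answer these questions for networks with finitely many links. Say that a policy \textit{wastes} at most $w$ in a state if each active route crosses a link of which at most a fraction $w$ is unused. It is not enough for the waste to tend to zero. The critical order is
\begin{equation*}
1/\log^2|n|.
\end{equation*}
If the waste is of smaller order, then the rate of every route with a positive fraction of the documents converges to its proportionally fair value. Here no limit has to be assumed. On the other hand, unless the routes do not compete at all, any positive multiple of $1/\log^2|n|$ is enough to destroy convergence. Our examples obey this bound asymptotically in every direction in which all routes are congested. On a single link, they obey it uniformly as $|n|\to\infty$.

We can also say exactly how much unfairness a given waste permits. The answer is simplest for a single link of unit capacity. Let the documents be divided between the routes in positive proportions $x=(x_r:r\in\mR)$, and allow a waste of $(\theta^2/2+o(1))/\log^2|n|$. The possible limit points of the allocation are then precisely the probability vectors $\lambda$ with
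\begin{equation}\label{cap}
2\arccos\sum_{r\in\mR}\sqrt{x_r\lambda_r}\;\le\;\theta ,
\end{equation}
and one policy attains them all. The left-hand side is the Fisher--Rao distance between $\lambda$ and the fair allocation $x$. For instance, take $\theta=\pi$. An insensitive link whose utilization tends to one can then, along a subsequence, give almost all of its capacity to a route that holds one percent of the documents. We prove a corresponding exact result in every network, for an open, dense set of proportions $x$, with spare capacity weighted by the link prices at $x$.

Informally, the logarithm arises as follows. Insensitivity ties the allocation at $n$ to the allocations at states below $n$. Maximum stability fixes their average at distances comparable to $|n|$. With waste $w$, the average can move by about $\sqrt w$ each time the distance to $n$ is halved, and the distance can be halved about $\log|n|$ times.

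\subsection{Literature review}

The closest work is \citet{Wa11}, whose Theorem 1 and Proposition 2 are described above. His theorem covers general convex regions and assumes that a limit exists. Our convergence theorem assumes small waste instead, so neither contains the other. Our examples reduce the waste in his counter example from a constant to the least possible order.

Convergence to proportional fairness has been established for particular insensitive policies. \citet{Ma07} introduced modified proportional fairness, from which our examples are built, and \citet{Wa09} treated the allocation that arises from multi-class queueing networks. \citet{Ma07} and \citet{JoLo14} compare the stationary laws of balanced fairness, modified proportional fairness and proportional fairness on the large deviations scale. That scale is too coarse to determine the allocation in a given state. Balanced fairness \citep{BoPr03} always saturates some link, but it need not saturate one on every route, and we make no claim about it here.

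The mechanism behind the logarithm was found in another setting by \citet{KKS05}. They show that an action minimizing trajectory in a bounded, time dependent potential with bounded gradient can reach a speed of order $\log T$ in time $T$, and no more, when the kinetic energy is quadratic. From them we take the comparison of averages on geometric scales, the curve with a logarithmic velocity profile, and the use of a rapidly growing sequence of such curves. Their problem is deterministic and continuous, and their bounds agree up to a constant factor. Ours is on a lattice, involves several constraints at once, and requires the constants to agree.

We also use two standard devices. One is to bound a fractional moment of a likelihood ratio, as in \citet{BaCo91}. The other is the `be the leader' inequality of sequential prediction; see \citet[Chapter 3]{CeLu06}.

\subsection{Paper Organization}

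Section \ref{sec2} defines the policies, their waste and the Fisher--Rao ball. Section \ref{sec3} recalls the stochastic model. Section \ref{sec4} recalls its stationary distribution and derives the inequalities that we need from insensitivity. Section \ref{sec5} proves that small waste keeps a policy close to proportional fairness (Theorem \ref{main}). Section \ref{sec6} constructs the policies that show this to be sharp (Theorem \ref{example} and Corollary \ref{sharp}).

\section{Allocation Policies}\label{sec2}

Let $\mR$ be a set of $d$ routes and $\mJ$ a finite set of links. The \textit{schedulable region} is
\begin{equation*}
\mC=\{\lambda\in\bR_+^\mR : A_j\cdot\lambda\le 1\text{ for all } j\in\mJ\},\qquad A_j\in\bR_+^\mR .
\end{equation*}
Route $r$ \textit{crosses} link $j$ if $A_{jr}>0$, and every route crosses some link. The largest rate available to route $r$ is $\kappa_r=1/\max_jA_{jr}$. By convexity, $\kappa/d\in\mC$. We say that the routes \textit{compete} if $\mC$ is not the whole box $\prod_r[0,\kappa_r]$. A \textit{single link} means the region $\sum_r\lambda_r\le1$.

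We write $|y|=\sum_r|y_r|$, $\lambda^y=\prod_r\lambda_r^{y_r}$, and $e_r$ for the $r$th unit vector. Inequalities, products, logarithms and integer parts of vectors are taken componentwise, with $0\log 0=0$ and $0^0=1$. A vector is \textit{positive} if all its components are. A \textit{direction} is a vector $x\in\bR_+^\mR$ with $|x|=1$. For states $n\in\bZ_+^\mR$, we write $n\dir x$ to mean that $|n|\to\infty$ and $n/|n|\to x$.

An \textit{allocation policy} is a map $\Lambda:\bZ_+^\mR\to\mC$. The following policy is due to \citet{Ke97}.

\begin{definition}[Proportionally fair policy]
For $y\in\bR_+^\mR$, let
\begin{equation*}
U(y)=\max_{\lambda\in\mC}\; y\cdot\log\lambda .
\end{equation*}
The allocation $\PF(y)$ is the unique maximizer that vanishes wherever $y$ does.
\end{definition}

The function $U$ is convex and homogeneous. It is continuous on $\bR_+^\mR$ \citep[Lemma 3]{Ma07}.

\begin{definition}[Insensitive allocation policies]\label{def ins}
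A policy $\Lambda$ is \textit{insensitive} if it has a \textit{potential}: a function $\Phi$, positive on $\bZ_+^\mR$ and zero elsewhere on $\bZ^\mR$, with $\Phi(0)=1$ and
\begin{equation*}
\Lambda_r(n)=\frac{\Phi(n-e_r)}{\Phi(n)},\qquad n\in\bZ_+^\mR,\ r\in\mR.
\end{equation*}
\end{definition}

\begin{definition}[Waste]
The \textit{waste} of a policy $\Lambda$ in a state $n\neq0$ is
\begin{equation*}
W(n)=\max_{r:\,n_r>0}\ \min_{j:\,A_{jr}>0}\ \big(1-A_j\cdot\Lambda(n)\big).
\end{equation*}
\end{definition}

Thus $W(n)=0$ exactly when no active route can be given more without taking from another route.

A \textit{price vector} is a vector $a\in\bR_+^\mR$ with $a\cdot\lambda\le1$ for all $\lambda\in\mC$. For a direction $x$, put $a^x_r=x_r/\PF_r(x)$ if $x_r>0$, and $a_r^x=0$ otherwise. The first order optimality condition says that $a^x$ is a price vector.

Suppose that $x$ is positive. The Kuhn--Tucker conditions give $a^x=\sum_jp_jA_j$, where the \textit{link prices} $p_j$ form a probability vector supported on the links saturated by $\PF(x)$. Hence
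\begin{equation*}
1-a^x\cdot\lambda=\sum_{j\in\mJ}p_j(1-A_j\cdot\lambda)
\end{equation*}
is the spare capacity weighted by these prices. Fix such a vector $p$, and let $p_x$ be its smallest non-zero entry. Since $a^x$ is positive, every route crosses a link with $p_j>0$. So $\PF(x)$ saturates a link on every route, and for any policy and any $n\ne0$,
\begin{equation}\label{compare}
W(n)\le\frac{1-a^x\cdot\Lambda(n)}{p_x}.
\end{equation}
Let $F_x=\{\lambda\in\mC:a^x\cdot\lambda=1\}$. This is a face of $\mC$ that contains $\PF(x)$. We call a positive direction $x$ \textit{regular} if $\PF(x')$ saturates the same set of links for all directions $x'$ near $x$.

\begin{lemma}\label{pf facts}
a) $\PF$ is Lipschitz on every compact set of positive directions.\\
b) If $x$ and $\lambda\in F_x$ are positive, then $\PF(a^x\lambda)=\lambda$.\\
c) The regular directions are open and dense in the set of directions.\\
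d) If the routes compete, then $F_x$ has more than one point for some positive direction $x$.
\end{lemma}
\begin{proof}
Since $\kappa_re_r\in\mC$ and $a^x$ is a price vector, $\PF_r(x)\ge x_r\kappa_r$. Take $x,x'$ in a compact set of positive directions, with allocations $\lambda,\lambda'$. Strong concavity and the optimality of $\lambda$ and $\lambda'$ give constants $c,c'>0$ such that
\begin{equation*}
c|\lambda-\lambda'|^2\le x\cdot(\log\lambda-\log\lambda')\le(x-x')\cdot(\log\lambda-\log\lambda')\le c'|x-x'|\,|\lambda-\lambda'| .
\end{equation*}
This proves a). For b), every $\lambda'\in\mC$ satisfies $\sum_ra^x_r\lambda_r\log(\lambda'_r/\lambda_r)\le a^x\cdot\lambda'-1\le0$.

For c), openness is clear. By a), a link that is not saturated at $x$ is not saturated nearby. So in any open set of positive directions, a direction with the fewest saturated links is regular.

For d), suppose that each $F_x$ is a single point. Then $\PF(x)$ is always a vertex of $\mC$. By a), it is the same vertex $v$ for all positive $x$. As $v_r\ge x_r\kappa_r$ for all such $x$, we get $v=\kappa$. Thus $\mC$ is the whole box.
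\end{proof}

For $b\in\bR_+^\mR$ and an absolutely continuous path $\gamma:[0,1]\to\mC$, define the \textit{energy}
\begin{equation*}
\mE_b(\gamma)=\int_0^1\sum_{r\in\mR}b_r\frac{\gamma_r'(u)^2}{\gamma_r(u)}\,du .
\end{equation*}
Here $0/0=0$; recall that $\gamma_r'=0$ almost everywhere on the set where $\gamma_r=0$.

\begin{definition}[Fisher--Rao ball]
Let $x$ be a positive direction and $\theta\ge0$. The ball $\mB(x,\theta)$ is the set of $\lambda\in F_x$ for which $\inf_\gamma\mE_{a^x}(\gamma)\le\theta^2$, where the infimum is over paths in $F_x$ from $\lambda$ to $\PF(x)$.
\end{definition}

On a single link, $\PF(x)=x$, every positive direction is regular, $a^x=(1,\dots,1)$ and $W(n)=1-a^x\cdot\Lambda(n)$. The map $\lambda\mapsto2\sqrt\lambda$ takes $F_x$ to the non-negative part of a sphere of radius two, and it takes $\mE_{a^x}$ to the usual energy of a path. So in this case $\mB(x,\theta)$ is the set \eqref{cap}.

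\section{A Stochastic Model}\label{sec3}

We use the flow level model of \citet{MaRo00}, in the form given by \citet{Wa11}. Documents arrive on the routes as independent Poisson processes. Their sizes are independent, and each is a sum of a random number of exponential stages and has a finite mean. In state $n$, the documents on route $r$ share the rate $\Lambda_r(n)$ equally. The \textit{traffic intensity} $\rho_r$ is the arrival rate on route $r$ multiplied by the mean size of its documents.

\begin{definition}[Maximum stable]
A policy is \textit{maximum stable} if this model is positive recurrent whenever $\rho$ lies in the interior $\mC^\circ$ of $\mC$.
\end{definition}

\section{Insensitivity}\label{sec4}

The following known result explains Definition \ref{def ins}. It is all that we need from the stochastic model. See \citet{Wh85}, \citet{BoPr03} and \citet[Proposition 1]{Wa11}.

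\begin{proposition}\label{known}
Under a policy with potential $\Phi$, the model is positive recurrent if and only if $Z(\rho):=\sum_n\Phi(n)\rho^n$ is finite. In that case the stationary distribution of the numbers of documents is
\begin{equation*}
\pi_\rho(n)=\Phi(n)\rho^n/Z(\rho),
\end{equation*}
whatever the distributions of the document sizes.
\end{proposition}

Functions on $\bZ_+^\mR$ will always be extended by zero to $\bZ^\mR$. For a price vector $a$, define
\begin{equation*}
P_af(n)=\sum_{r}a_rf(n-e_r),\qquad G_a(y)=\frac{|y|!}{\prod_ry_r!}\,a^y,\qquad I_a(y)=\sum_{r:\,y_r>0}y_r\log\frac{y_r}{a_r|y|}.
\end{equation*}
Then $P_a^tf(n)=\sum_{|y|=t}G_a(y)f(n-y)$, where the sum is over $y\in\bZ_+^\mR$. The standard lower bound on a multinomial coefficient \citep[Section 11.1]{CoTh06} gives
\begin{equation}\label{types}
G_a(y)\ge(|y|+1)^{-d}e^{-I_a(y)},\qquad y\in\bZ_+^\mR .
\end{equation}

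\begin{lemma}\label{potential}
Let $\Lambda$ have potential $\Phi$, and let $a$ be a price vector. Then $P_a\Phi\le\Phi$. Moreover, for states $y\le n$ and routes $r$,
\begin{align}
\log\frac{\Phi(n-y)}{\Phi(n)}&\le U(y)+d\log(|y|+1),\label{growth}\\
\Lambda_r(n)&\ge\sum_{s:\,n_s>0}a_s\Lambda_s(n)\,\Lambda_r(n-e_s).\label{super}
\end{align}
\end{lemma}
\begin{proof}
The inequality $P_a\Phi\le\Phi$ restates $a\cdot\Lambda\le1$. Iterating it gives $G_a(y)\Phi(n-y)\le\Phi(n)$. For $y\neq0$, choose $a=a^{y/|y|}$. Then $I_a(y)=U(y)$, and \eqref{growth} follows from \eqref{types}. To get \eqref{super}, divide $\Phi(n-e_r)\ge P_a\Phi(n-e_r)$ by $\Phi(n)$.
\end{proof}

\section{The main result}\label{sec5}

\begin{theorem}\label{main}
Let $\Lambda$ be an insensitive, maximum stable policy.\\
a) Let $x$ be any direction. If $W(n)\log^2|n|\to0$ as $n\dir x$, then
\begin{equation*}
\Lambda_r(n)\to\PF_r(x)\quad\text{as } n\dir x,\qquad\text{for every } r\text{ with } x_r>0 .
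\end{equation*}
b) Let $x$ be a positive direction and $\theta\ge0$. If
\begin{equation}\label{budget}
\limsup_{n\dir x}\ \big(1-a^x\cdot\Lambda(n)\big)\log^2|n|\le\frac{\theta^2}{2},
\end{equation}
then every limit point of $\Lambda(n)$ as $n\dir x$ lies in $\mB(x,\theta)$.
\end{theorem}

Both parts follow from one proposition, in which the price vector may depend on the state.

\begin{proposition}\label{path}
Let $\Lambda$ be insensitive and maximum stable. Let $x$ be a direction with support $S$, and let $b\in\bR_+^\mR$ have the same support. Suppose that each state $m$ is given a price vector $a(m)\ge b$, and that
\begin{equation}\label{budget 2}
\limsup_{m\dir x}\ \big(1-a(m)\cdot\Lambda(m)\big)\log^2|m|\le\frac{\theta^2}{2}.
\end{equation}
Then, for each limit point $\lambda^*$ of $\Lambda(n)$ as $n\dir x$, there is a path $\gamma$ in $\mC$, whose components outside $S$ are zero, with
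\begin{equation*}
\gamma(0)\le\lambda^*,\qquad\gamma(1)=\PF(x),\qquad\mE_b(\gamma)\le\theta^2 .
\end{equation*}
If $x$ is positive and $a(m)=a^x$ for all $m$, then $\gamma$ lies in $F_x$.
\end{proposition}

We first record some properties of the function
\begin{equation*}
k(v,w)=v\log\frac vw-v+w=\sup_{\psi\in\bR}\big\{\psi v-(e^\psi-1)w\big\},\qquad v,w\ge0 .
\end{equation*}
It is non-negative and jointly convex. A sum $\sum_ik(v_i,w)$ is minimized when $w$ is the mean of the $v_i$. Since $\partial_v^2k=1/v$,
\begin{equation}\label{quadratic}
k(v,w)\ge\frac{(v-w)^2}{2\kappa_r},\qquad v,w\in[0,\kappa_r].
\end{equation}
Finally, if $0<\beta<1$, $M\ge1$, $w>0$ and $0\le v\le Mw$, then
\begin{equation}\label{renyi}
\frac{v^{1-\beta}w^\beta-v}{\beta}\le w-v-(1-\beta)M^{-\beta}k(v,w).
\end{equation}
This is clear for $v=0$. Otherwise put $z=\log(w/v)\ge-\log M$. Then \eqref{renyi} reads
\begin{equation*}
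\int_0^z(e^s-e^{\beta s})\,ds\ge(1-\beta)M^{-\beta}\int_0^z(e^s-1)\,ds .
\end{equation*}
To see this, use $e^{cs}-1\le c(e^s-1)$ for $c\in[0,1]$. For $s\ge0$ it gives $e^s-e^{\beta s}\ge(1-\beta)(e^s-1)$. For $-\log M\le s\le0$ it gives $e^{\beta s}-e^s=e^{\beta s}(1-e^{(1-\beta)s})\ge M^{-\beta}(1-\beta)(1-e^s)$.

\begin{proof}[Proof of Proposition \ref{path}]
We remove documents from $n$ one at a time at random, and follow the running average of the expected allocation. Maximum stability fixes this average after many steps. Inequality \eqref{super} compares it with $\Lambda(n)$ after few steps. In between, \eqref{growth} limits its speed on a logarithmic time scale.

Take a sequence $n\dir x$ along which $\Lambda(n)\to\lambda^*$. All limits below are along this sequence. Write $D(\mu,\lambda)=\sum_{r\in S}b_rk(\mu_r,\lambda_r)$.

\medskip\noindent\textit{The random walk.} For fixed $\rho\in\mC^\circ$, Proposition \ref{known} and \eqref{growth} with $y=n$ give
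\begin{equation*}
\limsup\ -\frac{1}{|n|}\log\pi_\rho(n)\le U(x)-x\cdot\log\rho .
\end{equation*}
The right-hand side tends to zero as $\rho\to\PF(x)$. By a diagonal argument, we can choose $\rho=\rho(n)\in\mC^\circ$ so that $\rho\to\PF(x)$ and $\eta:=-|n|^{-1}\log\pi_\rho(n)\to0$. Put
\begin{equation*}
T_0=\big\lceil\log^{3/2}|n|\big\rceil,\qquad T_1=\big\lceil\max\big(|n|\sqrt\eta,\sqrt{|n|}\big)\big\rceil=o(|n|).
\end{equation*}
Let $\sigma(m)=a(m)\cdot\Lambda(m)\le1$. Let $\eps$ be the maximum of $1/\sigma(m)-1$ over the states $m\le n$ with $|n-m|\le T_1$. By \eqref{budget 2},
\begin{equation}\label{eps}
\eps\log^2|n|\le\theta^2/2+o(1).
\end{equation}

Let $X_0=n,X_1,\dots,X_{T_1}$ be the Markov chain that moves from $m$ to $m-e_r$ with probability
\begin{equation*}
q_r(m)=a_r(m)\Lambda_r(m)/\sigma(m).
\end{equation*}
Write $X_{i+1}=X_i-e_{r_i}$ and $Y_t=n-X_t$. By insensitivity,
\begin{equation}\label{telescope}
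\prod_{i<t}\Lambda_{r_i}(X_i)=\frac{\Phi(X_t)}{\Phi(n)} .
\end{equation}
Define the points of $\mC$
\begin{equation*}
\mu_i=\bE\Lambda(X_i),\qquad\bar\mu_t=\frac1t\sum_{i<t}\mu_i .
\end{equation*}

\medskip\noindent\textit{The two ends.} By \eqref{super}, $\mu_{i+1}\le(1+\eps)\mu_i$. Since $\eps T_0\to0$,
\begin{equation}\label{near end}
\bar\mu_{T_0}\le e^{\eps T_0}\Lambda(n)\to\lambda^* .
\end{equation}
For the other end, let $m$ be a state that the chain can visit. Using $a(m)\cdot\rho\le1$ and $a(m)\ge b$,
\begin{align*}
\sum_rq_r(m)\log\frac{\Lambda_r(m)}{\rho_r}&=\frac1{\sigma(m)}\Big[\sum_ra_r(m)k(\Lambda_r(m),\rho_r)+\sigma(m)-a(m)\cdot\rho\Big]\\
&\ge D(\Lambda(m),\rho)-\eps .
\end{align*}
Sum this along the chain and take expectations. By \eqref{telescope} and the convexity of $D$,
\begin{equation*}
T_1\big(D(\bar\mu_{T_1},\rho)-\eps\big)\le\bE\log\frac{\pi_\rho(X_{T_1})}{\pi_\rho(n)}\le\eta|n| .
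\end{equation*}
Thus $D(\bar\mu_{T_1},\rho)\le\eps+\sqrt\eta$. By \eqref{quadratic},
\begin{equation}\label{far end}
\bar\mu_{T_1,r}\to\PF_r(x),\qquad r\in S .
\end{equation}

\medskip\noindent\textit{The intermediate scales.} Let
\begin{equation*}
V_t=\sum_{i<t}D(\mu_i,\bar\mu_t)=\min_{\lambda\ge0}\sum_{i<t}D(\mu_i,\lambda).
\end{equation*}
We claim that, uniformly for $T_0\le t\le T_1$,
\begin{equation}\label{oscillation}
V_t\le(1+o(1))\,\eps t+O(\log^3t).
\end{equation}
Fix such a $t$. Put $\beta=1/\log^2t$ and $\chi=(1-\beta)(dt)^{-\beta}$, so that $\chi\to1$ uniformly in $t\ge T_0$. For each $y\in\bZ_+^\mR$ with $|y|=t$, let
\begin{equation*}
\lambda[y]=\Big(1-\frac1t\Big)\PF(y)+\frac{\kappa}{dt}\in\mC .
\end{equation*}
If $\lambda$ is one of these vectors, then $\Lambda(m)\le dt\,\lambda$ for every $m$. So \eqref{renyi} gives, at each state $m$ that the chain can visit,
\begin{align*}
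\sum_{r:\,q_r(m)>0}q_r(m)\Big(\frac{\lambda_r}{\Lambda_r(m)}\Big)^\beta&\le1+\frac{\beta}{\sigma(m)}\Big[1-\sigma(m)-\chi D(\Lambda(m),\lambda)\Big]\\
&\le\exp\big(\beta\eps-\beta\chi D(\Lambda(m),\lambda)\big).
\end{align*}
By the Markov property, it follows that $\bE e^{\beta\Xi(\lambda)}\le1$, where
\begin{equation*}
\Xi(\lambda)=\sum_{i<t}\Big[\log\frac{\lambda_{r_i}}{\Lambda_{r_i}(X_i)}+\chi D(\Lambda(X_i),\lambda)-\eps\Big].
\end{equation*}
There are at most $(t+1)^d$ vectors $y$. So, by Jensen's inequality,
\begin{equation*}
\bE\,\Xi(\lambda[Y_t])\le\frac1\beta\log\sum_{|y|=t}\bE e^{\beta\Xi(\lambda[y])}\le\frac d\beta\log(t+1).
\end{equation*}
On the other hand, $Y_t\cdot\log\lambda[Y_t]\ge U(Y_t)+t\log(1-1/t)\ge U(Y_t)-2$. By \eqref{telescope} and \eqref{growth}, the logarithmic terms in $\Xi(\lambda[Y_t])$ therefore sum to at least $-2-d\log(t+1)$. Hence
\begin{equation*}
\chi\sum_{i<t}\bE D(\Lambda(X_i),\lambda[Y_t])\le\eps t+O(\log^3t).
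\end{equation*}
By joint convexity, the sum on the left is at least $\sum_{i<t}D(\mu_i,\bE\lambda[Y_t])\ge V_t$. This proves \eqref{oscillation}.

\medskip\noindent\textit{The limiting path.} Let $D_i=D(\mu_i,\bar\mu_{i+1})$. Since $V_i$ is a minimum, $V_{i+1}\ge V_i+D_i$. Let $L=\sum_{i=T_0}^{T_1-1}1/i$, so that $L\to\infty$ and $L\le\log|n|$. Summation by parts and \eqref{oscillation} give
\begin{equation*}
\sum_{i=T_0}^{T_1-1}\frac{D_i}{i}\le\frac{V_{T_1}}{T_1-1}+\sum_{t=T_0+1}^{T_1-1}\frac{V_t}{t(t-1)}\le(1+o(1))\,\eps L+O\Big(\frac{\log^3T_0}{T_0}\Big).
\end{equation*}
The last term is $o(1/\log|n|)$. So, by \eqref{eps},
\begin{equation}\label{energy}
L\sum_{i=T_0}^{T_1-1}\frac{D_i}{i}\le\frac{\theta^2}{2}+o(1).
\end{equation}

Divide $[0,1]$ into consecutive intervals of lengths $1/(iL)$, for $T_0\le i<T_1$. Let $\gamma^n$ be the path that moves linearly from $\bar\mu_i$ to $\bar\mu_{i+1}$ on interval $i$. Since $i(\bar\mu_{i+1}-\bar\mu_i)=\mu_i-\bar\mu_{i+1}$, its derivative there is $L(\mu_i-\bar\mu_{i+1})$. By \eqref{quadratic} and \eqref{energy}, the derivative of $\gamma^n_r$ is bounded in the space of square integrable functions, for each $r\in S$.

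Pass to a subsequence along which each $\gamma^n_r$, $r\in S$, converges uniformly to an absolutely continuous function $\gamma_r$, and its derivative converges weakly to $\gamma_r'$. Put $\gamma_r=0$ for $r\notin S$. Then $\gamma$ lies in $\mC$, and it has the required ends by \eqref{near end} and \eqref{far end}.

Let $\phi_r$, $r\in S$, be bounded measurable functions on $[0,1]$. Take $\psi=\phi_r/L$ in the variational formula for $k$. On interval $i$, this gives
\begin{equation*}
L^2D_i\ge\sum_{r\in S}b_r\Big(\phi_r\,(\gamma^n_r)'-\frac12\phi_r^2\,\bar\mu_{i+1,r}\Big)-O(1/L).
\end{equation*}
On that interval, $\bar\mu_{i+1}=\gamma^n+O(1/T_0)$. Integrating over $[0,1]$ and using \eqref{energy}, we get in the limit
\begin{equation*}
\int_0^1\sum_{r\in S}b_r\Big(\phi_r\gamma_r'-\frac12\phi_r^2\gamma_r\Big)du\le\frac{\theta^2}{2}.
\end{equation*}
Choose $\phi_r=\gamma_r'/\gamma_r$ where $\gamma_r>0$ and $|\gamma_r'|\le M\gamma_r$, and $\phi_r=0$ elsewhere. Letting $M\to\infty$ gives $\mE_b(\gamma)\le\theta^2$.

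Finally, suppose that $x$ is positive and $a(m)=a^x$ for all $m$. Then $a^x\cdot\gamma^n\ge1/(1+\eps)$, and so $\gamma$ lies in $F_x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a), let $S$ be the support of $x$. For $r\in S$, let $j(r,m)$ be a link with the least spare capacity under $\Lambda(m)$ among those that $r$ crosses. Put
\begin{equation*}
a(m)=\frac1{|S|}\sum_{r\in S}A_{j(r,m)},\qquad b_r=\frac1{|S|}\min_{j:\,A_{jr}>0}A_{jr}\quad(r\in S),
\end{equation*}
with $b_r=0$ outside $S$. Then $a(m)\ge b$ is a price vector. Also $1-a(m)\cdot\Lambda(m)\le W(m)$ whenever the routes in $S$ are all active. So Proposition \ref{path} applies with $\theta=0$. The path is then constant, and every limit point satisfies $\lambda^*\ge\PF(x)$. Since $a^x\cdot\lambda^*\le1=a^x\cdot\PF(x)$, the two vectors agree on $S$. Convergence follows because $\mC$ is compact.

For b), take $a(m)=b=a^x$. The path lies in $F_x$ and has energy at most $\theta^2$. Since $\gamma(0)\le\lambda^*$ and $a^x\cdot\lambda^*\le1=a^x\cdot\gamma(0)$, it starts at $\lambda^*$.
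\end{proof}

\section{A counter example}\label{sec6}

Could more waste be allowed in Theorem \ref{main}a), or a smaller ball be used in Theorem \ref{main}b)? The following construction rules out the first whenever the routes compete, and the second in every regular direction.

\begin{theorem}\label{example}
Let $x$ be a positive direction and $\theta>0$. There is an insensitive, maximum stable policy $\Lambda$ with the following properties.\\
a) Every point of $\mB(x,\theta)$ is a limit point of $\Lambda(\lfloor cx\rfloor)$ as $c\to\infty$.\\
b) In every positive direction $x'$,
\begin{equation*}
\limsup_{n\dir x'}\ W(n)\log^2|n|\le\theta^2/p_x .
\end{equation*}
c) If $x$ is regular, then \eqref{budget} holds. Hence the set of limit points of $\Lambda(n)$ as $n\dir x$ is exactly $\mB(x,\theta)$.\\
d) On a single link, $\limsup_{|n|\to\infty}W(n)\log^2|n|\le\theta^2/2$.
\end{theorem}

\begin{corollary}\label{sharp}
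Suppose that the routes compete, and let $\delta>0$. There is an insensitive, maximum stable policy with $\limsup W(n)\log^2|n|\le\delta$ in every positive direction, such that $\Lambda(\lfloor cx\rfloor)$ fails to converge for some positive direction $x$.
\end{corollary}
\begin{proof}
Take $x$ from Lemma \ref{pf facts}d), and apply Theorem \ref{example} with $\theta^2=\delta p_x$. A short segment in $F_x$ that ends at the positive vector $\PF(x)$ has small energy. So $\mB(x,\theta)$ has more than one point.
\end{proof}

For the rest of the section, write $a=a^x$, $P=P_a$, $G=G_a$ and $I=I_a$, and put
\begin{equation*}
\eps(t)=\frac{\theta^2}{2\log^2t},\qquad t\ge2 .
\end{equation*}

We start from the modified proportionally fair policy $\Lambda^0$ of \citet{Ma07}, which has potential $\Phi_0=e^{-U}$. Using the maximizer for each of $n$ and $n-e_r$ as a candidate for the other, we find that
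\begin{equation}\label{sandwich}
\PF_r(n-e_r)\le\Lambda^0_r(n)\le\PF_r(n),\qquad n_r\ge1 .
\end{equation}
(The lower bound is zero when $n_r=1$.) In particular $\Lambda^0(n)\in\mC$, and so $P\Phi_0\le\Phi_0$. This policy is maximum stable, since $\Phi_0(n)\le1/\lambda^n$ for every positive $\lambda\in\mC$.

Our potentials are weighted sums of translates of $\Phi_0$. Given weights $\omega:\bZ_+^\mR\to\bR_+$ with $\omega(0)=1$, let
\begin{equation*}
\Phi(n)=(\omega*\Phi_0)(n):=\sum_{m\le n}\omega(m)\Phi_0(n-m).
\end{equation*}
The policy with this potential is
\begin{equation}\label{mixture}
\Lambda(n)=\sum_{m\le n}\nu(m)\Lambda^0(n-m),\qquad\text{where}\quad\nu(m)=\frac{\omega(m)\Phi_0(n-m)}{\Phi(n)} .
\end{equation}
This is a convex combination, so it lies in $\mC$. We first choose weights that bring the allocation close to a prescribed value in one large state.

Call $\lambda^*$ \textit{reachable} if there is a Lipschitz path $\gamma:[0,1]\to F_x$, with positive values, from $\gamma(0)=\lambda^*$ to $\gamma(1)=\PF(x)$, such that for some $\ell\in[0,\theta)$,
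\begin{equation*}
\sum_ra_r\frac{\gamma_r'(u)^2}{\gamma_r(u)}\le\ell^2\qquad\text{for almost every } u .
\end{equation*}

\begin{lemma}\label{tube}
Let $\lambda^*$ be reachable. For all large integers $N$, there are weights $\omega_N$ that vanish for $|m|>N$ and satisfy
\begin{equation}\label{sub}
\omega_N(0)=1,\qquad\omega_N(m)\le e^{\eps(N)}P\omega_N(m)\quad\text{for } m\ne0,
\end{equation}
with the following property. If $\Psi_N=\omega_N*\Phi_0$ and $n=\lfloor Nx\rfloor$, then as $N\to\infty$,
\begin{equation*}
\frac{\Psi_N(n)}{N\Phi_0(n)}\to\infty\qquad\text{and}\qquad\frac{\Psi_N(n-e_r)}{\Psi_N(n)}\to\lambda^*_r,\quad r\in\mR .
\end{equation*}
\end{lemma}
\begin{proof}
We place the weights along a curve from the origin towards $n$. Seen from $n$, the curve lies in direction $x$ at large distances and in direction $a\lambda^*$ at small distances. It turns so slowly that the factor $e^{\eps(N)}$ gained at each step outweighs the cost of turning. The near end of the curve then dominates $\Psi_N(n)$.

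Write $\eps=\eps(N)$, $L=\log N$, $s_0=L^5$ and $L_0=\log(N/s_0)$, so that $L_0/L\to1$. For $s\in[s_0,N]$, define
\begin{equation*}
u(s)=\frac{\log(s/s_0)}{L_0},\qquad y(s)=s\,a\gamma(u(s)).
\end{equation*}
Then $|y(s)|=s$ and $y(N)=Nx$. Almost everywhere, $y'=a(\gamma+\gamma'/L_0)$, where $\gamma$ and $\gamma'$ are evaluated at $u(s)$. The components of $y'$ sum to one, and for large $N$ they are bounded below by a positive constant.

By Lemma \ref{pf facts}b), $U(y(s))=y(s)\cdot\log\gamma(u(s))$. Since $a\cdot\gamma'=0$, the derivative of this function is $y'\cdot\log\gamma$. Therefore
\begin{equation}\label{cost}
I(y')-\frac{d}{ds}U(y)=\sum_ra_r\Big(\gamma_r+\frac{\gamma_r'}{L_0}\Big)\log\Big(1+\frac{\gamma_r'}{L_0\gamma_r}\Big)\le\frac{\ell^2}{2L_0^2}+O(L_0^{-3}).
\end{equation}

Choose equally spaced points $s_0<s_1<\dots<s_K=N$, with a spacing $\Delta\in[L^3,2L^3]$. Put $y_i=\lfloor y(s_i)\rfloor$ and $z_i=n-y_i$. For large $N$, the states $0=z_K,z_{K-1},\dots,z_0$ increase strictly in every component.

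Define $\omega=\omega_N$ by induction on $|m|$. Set $\omega(0)=1$. Set $\omega(m)=0$ if $|m|>|z_0|$, or if $|m|=|z_i|$ but $m\ne z_i$ for some $i$. In all other cases, set $\omega(m)=e^\eps P\omega(m)$. Then \eqref{sub} holds. Moreover, for $1\le i\le K$,
\begin{equation}\label{block}
\omega(m)=\omega(z_i)\,e^{\eps(|m|-|z_i|)}G(m-z_i)\qquad\text{if } |z_i|\le|m|<|z_{i-1}|\text{ or } m=z_{i-1}.
\end{equation}

Let $e^{h_i}=\omega(z_i)\Phi_0(y_i)$ be the contribution of $z_i$ to $\Psi_N(n)$. By \eqref{block} and \eqref{types},
\begin{equation*}
h_{i-1}-h_i\ge\eps|y_i-y_{i-1}|-I(y_i-y_{i-1})+U(y_i)-U(y_{i-1})-O(\log L).
\end{equation*}
The functions $I$ and $U$ are convex and homogeneous. Hence they are Lipschitz on the cone over any compact set of positive directions, and removing the integer parts changes the right-hand side by $O(1)$. Also $I(y(s_i)-y(s_{i-1}))\le\int_{s_{i-1}}^{s_i}I(y')\,ds$, by Jensen's inequality. So \eqref{cost} gives, uniformly in $i$,
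\begin{equation*}
h_{i-1}-h_i\ge\frac{\Delta}{2L^2}\big(\theta^2-\ell^2-o(1)\big)-O(\log L).
\end{equation*}
Since $\Delta/L^2\ge L$, the last term is negligible. With $\zeta=(\theta^2-\ell^2)/4>0$, we conclude that for large $N$,
\begin{equation}\label{gain}
h_0\ge h_i+\zeta\,\frac{s_i-s_0}{L^2},\qquad0\le i\le K .
\end{equation}
As $e^{h_K}=\Phi_0(n)$ and $\Psi_N(n)\ge e^{h_0}$, the first limit in the lemma follows.

Call the states with $|z_i|\le|m|<|z_{i-1}|$ block $i$. By \eqref{block} and $P\Phi_0\le\Phi_0$, this block contributes
\begin{equation*}
\sum_{t<|y_i-y_{i-1}|}\omega(z_i)e^{\eps t}P^t\Phi_0(y_i)\le e^{h_i+O(L)}
\end{equation*}
to $\Psi_N(n)$. By \eqref{gain}, the blocks with $s_i\ge2s_0$ together contribute at most $Ne^{h_0-\zeta L^3+O(L)}$, which is $o(\Psi_N(n))$.

Every other state $m$ with $\omega(m)>0$ satisfies $n-m=y(s_i)+O(L^3)$ for some $s_i\in[L^5,2L^5)$. For these points, $u(s_i)\le(\log2)/L_0\to0$. So $n-m\dir a\lambda^*$, uniformly over such $m$. By \eqref{sandwich} and Lemma \ref{pf facts}a) and b), $\Lambda^0(n-m)\to\lambda^*$ uniformly. The second limit now follows from \eqref{mixture}.
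\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
We add together the weights of Lemma \ref{tube} on a rapidly growing sequence of scales. We then check stability and bound the waste.

\medskip\noindent\textit{The limit points.} Let $\lambda\in\mB(x,\theta)$ and $0<\eta<1$. Choose a path $\gamma$ in $F_x$ from $\lambda$ to $\PF(x)$ with energy less than $\theta^2/(1-\eta)$. The path $(1-\eta)\gamma+\eta\PF(x)$ lies in $F_x$, is positive, and has energy less than $\theta^2$. By the Cauchy--Schwarz inequality, its length in the metric $\sum_ra_r\,d\lambda_r^2/\lambda_r$ is less than $\theta$. Running it at constant speed shows that $(1-\eta)\lambda+\eta\PF(x)$ is reachable. So there is a sequence of reachable points $\lambda^{(1)},\lambda^{(2)},\dots$ that has every point of $\mB(x,\theta)$ as a limit point.

We will choose integers $2=N_0<N_1<N_2<\dots$ with $\eps(N_k)N_{k-1}\le1$. Let $\omega^{(k)}$ and $\Psi^{(k)}$ be given by Lemma \ref{tube} for $\lambda^{(k)}$ and $N_k$. Define
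\begin{equation*}
\omega=\sum_{k\ge1}2^{-k}\omega^{(k)},\qquad\Phi=\omega*\Phi_0=\sum_{k\ge1}2^{-k}\Psi^{(k)} .
\end{equation*}
Induction on \eqref{sub} gives $\omega^{(k)}(m)\le e^{\eps(N_k)|m|}G(m)$, so these sums are finite. Let $\Lambda$ be the policy with potential $\Phi$.

Let $n^k=\lfloor N_kx\rfloor$. For $k'\ne k$, the same bound gives
\begin{equation*}
\Psi^{(k')}(n^k)\le\sum_{t\le\min(N_k,N_{k'})}e^{\eps(N_{k'})t}P^t\Phi_0(n^k)\le(N_k+1)\,e^{1+\eps(2)N_{k-1}}\,\Phi_0(n^k).
\end{equation*}
The right-hand side does not depend on the later scales. So, given $N_{k-1}$, Lemma \ref{tube} lets us take $N_k$ so large that two things hold. First, $2^{-k}\Psi^{(k)}(n^k)\ge(1-1/k)\Phi(n^k)$. Second, the allocation at $n^k$ under the potential $\Psi^{(k)}$ is within $1/k$ of $\lambda^{(k)}$. Now $\Lambda(n^k)$ is the average of the allocations under the potentials $\Psi^{(k')}$, with weights $2^{-k'}\Psi^{(k')}(n^k)/\Phi(n^k)$. Hence $\Lambda(n^k)-\lambda^{(k)}\to0$, which proves a).

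\medskip\noindent\textit{Stability.} Only terms with $N_k\ge|m|$ contribute to $\omega(m)$. Therefore
\begin{equation}\label{weights}
\omega(m)\le e^{\eps(|m|)}P\omega(m)\quad\text{and}\quad\omega(m)\le e^{\eps(|m|)|m|}G(m),\qquad|m|\ge2 .
\end{equation}
Let $\rho\in\mC^\circ$, so that $a\cdot\rho<1$. For $t\ge2$ we have $\sum_{|m|=t}\omega(m)\rho^m\le(e^{\eps(t)}a\cdot\rho)^t$, which is summable in $t$. Thus
\begin{equation*}
Z(\rho)=\Big(\sum_m\omega(m)\rho^m\Big)\Big(\sum_n\Phi_0(n)\rho^n\Big)<\infty,
\end{equation*}
and $\Lambda$ is maximum stable.

\medskip\noindent\textit{The waste.} Let $|n|$ be large, and write $\eps_n=\eps(|n|)$. Take $\nu$ from \eqref{mixture}, with $\nu(m)=0$ unless $m\le n$, and let $\nu_t=\sum_{|m|=t}\nu(m)$. Put $H_0=\lceil|n|/\log^3|n|\rceil$. As $\sum_t\nu_t=1$, there is an integer $H\in[H_0,2H_0)$ with $\nu_H\le1/H_0=o(\eps_n)$. Note that $\eps(H)=(1+o(1))\eps_n$. Let $\tau=\sum_{t\ge H}\nu_t$.

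For $t\ge H$, we move the operator $P$ from $\Phi_0$ to $\omega$ and use \eqref{weights}:
\begin{align*}
\sum_{m\le n,\,|m|=t}\nu(m)\,a\cdot\Lambda^0(n-m)&=\frac1{\Phi(n)}\sum_{|m|=t}\omega(m)\,P\Phi_0(n-m)\\
&=\frac1{\Phi(n)}\sum_{|m|=t+1}P\omega(m)\,\Phi_0(n-m)\ \ge\ e^{-\eps(H)}\nu_{t+1}.
\end{align*}
Summed over $t\ge H$, the right-hand side gives $e^{-\eps(H)}(\tau-\nu_H)$. So, by \eqref{mixture}, uniformly as $|n|\to\infty$,
\begin{equation}\label{split}
1-a\cdot\Lambda(n)\le\sum_{m\le n,\,|m|<H}\nu(m)\big(1-a\cdot\Lambda^0(n-m)\big)+\tau\eps_n+o(\eps_n).
\end{equation}

On a single link, \eqref{sandwich} gives $\sum_r\Lambda^0_r(y)\ge(|y|-d)/(|y|-1)$ for $|y|\ge2$. The sum in \eqref{split} is then $O(1/|n|)$. This proves d).

Return to a general network, and let $n\dir x'$ with $x'$ positive. By \eqref{sandwich} and Lemma \ref{pf facts}a), uniformly for $|m|<H$,
\begin{equation}\label{close}
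\Lambda^0(n-m)=\PF(n)+O(H/|n|)=\PF(n)+o(\eps_n).
\end{equation}
Write $g=1-a\cdot\PF(n)$. Then \eqref{split} becomes
\begin{equation}\label{split 2}
1-a\cdot\Lambda(n)\le(1-\tau)g+\tau\eps_n+o(\eps_n).
\end{equation}
If $x'=x$ is regular, then $\PF(n)$ eventually saturates every link with $p_j>0$, and so $g=0$. This proves \eqref{budget}. Part c) follows, by a) and Theorem \ref{main}b).

For b), there are two cases. If $g\le2\eps_n$, then \eqref{split 2} and \eqref{compare} give $W(n)\le(2+o(1))\eps_n/p_x$, as required.

Suppose instead that $g>2\eps_n$. The definition of $U$ gives $\Phi_0(n-m)\le\Phi_0(n)\,\PF(n)^m$, and we have $\Phi(n)\ge\Phi_0(n)$. So, by \eqref{weights}, for $t\ge H$ and large $|n|$,
\begin{equation*}
\nu_t\le\big(e^{\eps(H)}(1-g)\big)^t\le e^{-H\eps_n/2}.
\end{equation*}
Since $\nu_t=0$ for $t>|n|$, it follows that $\tau\le|n|e^{-H\eps_n/2}=o(\eps_n)$. By \eqref{mixture} and \eqref{close}, $\Lambda(n)=\PF(n)+o(\eps_n)$. The allocation $\PF(n)$ saturates a link on every route, so $W(n)=o(\eps_n)$ in this case. This proves b).
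\end{proof}

\end{document}
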